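\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\opt}{opt}

\title{Worst-case performance of the reversible targeting algorithm in majority games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Como, Durand and Fagnani proposed a reversible Markov chain, with a parameter $\eps$, to search for a smallest set of players that drives a binary super-modular game to its greatest equilibrium. We study its worst-case performance on majority games with $n$ players. With $\eps=0$, the chain quickly finds a control set of expected size at most $n/2+1$. We show that the constant $1/2$ cannot be improved, even if one player suffices and exponential time is allowed. For every $\delta>0$ and all large $n$, we construct a simple graph with a one-player control set on which, for every constant $\eps$, with probability at least $1-\delta$ the chain visits no set of fewer than $(1/2-\delta)n$ players in $e^{c(\delta)n}$ steps. Under a degree bound $\Delta$ with $C(\delta)\log n\le\Delta\le n$, the number of steps becomes $e^{c(\delta)\Delta}$, and we prove that this exponent is optimal up to a factor $O(\log^2n)$. If $\eps$ may be changed adaptively, we obtain the same conclusion for $e^{c(\delta)\sqrt n}$ steps on simple graphs and $e^{c(\delta)n}$ steps on weighted graphs.
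\end{abstract}

\section{Introduction}

If one well-chosen player can move a whole network to a new equilibrium, how close to that solution does a distributed search get, and how soon? We answer this question, in the worst case, for the algorithm of Como, Durand and Fagnani \cite{CDF} applied to the majority game.

In \cite{CDF}, a set of players is called a sufficient control set if, once they are forced to play $1$, best responses can bring everybody else to $1$. The algorithm is a Markov chain on such sets. It starts from the set of all $n$ players and repeatedly draws a random player. If $1$ is a best response for her, she leaves the set if she is in it, and otherwise she joins it with probability $\eps$. The stationary distribution concentrates on the smallest sufficient control sets as $\eps$ vanishes, and runs of $100n^2$ steps performed well on small random graphs \cite{CDF}. An algorithm with the same type of guarantee has recently been used in \cite{RYZ}. The guarantee says nothing about running time, and we are not aware of earlier bounds on the running time of this chain.

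Complexity theory gives only a partial answer. The targeting problem is NP-complete \cite{CDF}. For majority thresholds and any $\eta>0$, it cannot be approximated within $2^{\log^{1-\eta}n}$ unless NP has quasi-polynomial time algorithms \cite{Chen}. These statements are conditional. They also do not concern games that one player can control, which are solved by trying each player in turn.

Unconditional lower bounds for Metropolis chains go back to \cite{SH,Jerrum}. Slow mixing is not enough for such a bound, since one must show that the chain falls into a trap from its prescribed initial state \cite{CMZ}. The closest work to ours is that of Chen, Mikulincer, Reichman and Wein \cite{CMRW}. For the independent set problem, they construct graphs on which simulated annealing misses the optimum by an almost linear factor for a stretched exponential time, even with adaptive temperatures. We borrow from them the device of replacing a node by many copies. Their traps do not transfer to our setting. In the majority game all nodes of large degree reach their thresholds at almost the same moment, and a small control set forces the graph to have small cuts.

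We prove two lower bounds and one upper bound. The main result is Theorem~\ref{thm:main}. For $C\log n\le\Delta\le n$, it gives a simple graph of maximum degree at most $\Delta$ that one player controls. On this graph, whatever constant $\eps$ is used, the chain is likely to stay above $(1/2-\delta)n$ for $e^{c\Delta}$ steps. For $\Delta=n$ all three parameters are extremal: the optimum is never below $1$, expected size $n/2+1$ is reached in about $n\log n$ steps, and the optimum is reached in $e^{O(n)}$ expected steps (Proposition~\ref{prop:easy}). Theorem~\ref{thm:adaptive} allows $\eps$ to change adaptively. It has the same constant $1/2$, with a smaller exponent on simple graphs and a linear exponent on weighted graphs. Finally, Theorem~\ref{thm:upper} shows that, on every simple graph with maximum degree $\Delta$ and optimum $s$, the chain with $\eps=1/n$ finds an optimal set in expected time $\exp(O(s\Delta\log^2n))$.

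Section~\ref{sec:model} sets up the problem and collects basic estimates. Section~\ref{sec:adaptive} treats adaptive choices of $\eps$, where the construction is simpler. Section~\ref{sec:main} proves the main result, Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:conclusion} lists what remains open.

Throughout, $[j]=\{1,\dots,j\}$, logarithms are natural unless a base is shown, and $\Psi(z)$ is the probability that a standard normal variable exceeds $z$.

\section{Problem formulation and basic properties}\label{sec:model}

Let $\G$ be an undirected graph on $\V=[n]$, with no self-loops or isolated nodes, and with link weights $W_{ij}=W_{ji}\ge0$. It is \emph{simple} if all weights are $0$ or $1$. In the majority game on $\G$, each player chooses an action in $\{0,1\}$, and her utility is the total weight of her links to players with the same action. We identify a profile with the set $S$ of players choosing $1$.

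\begin{definition}
A player $i$ is \emph{free} at $S$ if $1$ is a best response for her, that is, if
$$\sum_{j\in S}W_{ij}\ge\frac12\sum_{j\in\V}W_{ij}\,.$$
The set $S$ is a \emph{sufficient control set} if $\V\setminus S$ can be ordered as $i_1,i_2,\dots$ so that each $i_l$ is free at $S\cup\{i_1,\dots,i_{l-1}\}$. The least size of such a set is $\opt(\G)$, and sufficient control sets of that size are \emph{optimal}.
\end{definition}

This agrees with the original definition by \cite[Lemma 1]{CDF}. Whether $i$ is free does not depend on her own action, and she stays free if $S$ is enlarged. Hence supersets of sufficient control sets are sufficient. Nobody is free at $\emptyset$, so $\opt(\G)\ge1$.

\begin{definition}
The \emph{targeting chain} $(Z_m)_{m\ge0}$ with parameter $\eps\in[0,1]$ starts at $Z_0=\V$. At each step a player is drawn uniformly at random. If she is free and in the current set, she is removed. If she is free and outside it, she is added with probability $\eps$. Otherwise nothing changes.
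\end{definition}

For $\eps>0$, the chain is irreducible on the family $\mc Z$ of sufficient control sets, and reversible with respect to the weights $\eps^{|S|}$ \cite[Proposition 4 and Theorem 2]{CDF}. A \emph{constant} $\eps$ may depend on the graph but does not change during the run. More generally, a \emph{schedule} chooses $\eps\in[0,1]$ before each draw, as any function of the graph, the past, and independent randomness. Put
$$N_\delta=\inf\{m:|Z_m|<(1/2-\delta)n\}\,,\qquad N^*=\inf\{m:Z_m\text{ is optimal}\}\,.$$

We begin with two elementary guarantees. The first is the random ordering argument of \cite{ABW}.

\begin{proposition}\label{prop:easy}
On every graph $\G$:
\begin{enumerate}
\item[(i)] if $\eps=0$, then $\E|Z_m|\le n/2+1$ for $m\ge n\log n$;
\item[(ii)] if $\eps=1$, then $\E N^*\le n^22^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Order the players by their first draw. This order has the same law as its reverse. So, with probability at least $1/2$, the players after $i$ carry at least half of the weight of her links. In that case $i$ is removed for good at her first draw. The expected number of players not drawn in $m$ steps is at most $ne^{-m/n}\le1$.

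(ii) The chain is the random walk on a connected $n$-regular graph, with loops, on at most $2^n$ vertices. In that graph an optimal set is at distance at most $n$ from $\V$. The commute time identity \cite[Chapter 10]{LP} gives the bound.
\end{proof}

A small optimum restricts the shape of a simple graph.

\begin{lemma}\label{lem:cut}
Let $\G$ be simple, with maximum degree $\Delta$ and $\opt(\G)=s$. The players can be labeled so that, for every $j$, at most $s\Delta$ links join $[j]$ to its complement.
\end{lemma}
\begin{proof}
List an optimal set first, and then the other players in an order showing that it is sufficient. The bound is clear for $j\le s$. Each later player has at least half of her neighbors before her, so adding her does not increase the cut.
\end{proof}

For the lower bounds we pass to continuous time. Each player has an independent Poisson clock of rate $1$ and is drawn when it rings. Each ring carries an independent uniform mark in $(0,1)$, and an addition is accepted if the mark is below the current parameter $\eps(t)$. Write $Z(t)$ for the resulting set. For $n\ge4$, a Chernoff bound shows that $[0,T]$ contains more than $T$ rings, except with probability at most $e^{-T}$. It is therefore enough to bound $|Z(t)|$ on $[0,T]$.

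The \emph{density} of a set $U$ is $x_U(t)=|U\cap Z(t)|/|U|$. We call $U$ a \emph{block} if, at every profile, either all or none of its members are free. Nodes with the same neighbors and weights form a block. For a block $U$, let $\chi_U(t)$ be the indicator that it is free, and define $\hat x_U$ by
\begin{equation}\label{eq:fluid}
\hat x_U'(t)=\chi_U(t)\big(\eps(t)(1-\hat x_U(t))-\hat x_U(t)\big)\,,\qquad \hat x_U(0)=1\,.
\end{equation}
Then $0\le\hat x_U\le1$ and $|\hat x_U'|\le1$. We say that $U$ is \emph{$\zeta$-accurate} on $[0,T]$ if $|x_U-\hat x_U|\le\zeta$ throughout that interval.

\begin{lemma}\label{lem:block}
Let $0<\zeta<1$. Under every schedule, a block of size $k$ fails to be $\zeta$-accurate on $[0,T]$ with probability at most $2(1+3kT)e^{-\zeta^2k/4}$.
\end{lemma}
\begin{proof}
Drop the subscript and put $X=k(x-\hat x)$. This process jumps by $+1$ at rate $\chi\eps k(1-x)$ and by $-1$ at rate $\chi kx$. Between jumps its derivative is $-k\hat x'$. Let $\lambda=\pm\zeta/2$. The total jump rate is at most $k$, and $e^a\le1+a+a^2$ for $|a|\le1$. Hence the drift of $e^{\lambda X}$ is at most
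$$\chi\,e^{\lambda X}\big(\lambda^2k-(1+\eps)\lambda X\big)\,.$$
The last factor is at most $3k$, and it is positive only if $\lambda X<\lambda^2k$. So $e^{\lambda X(t)}-3ke^{\lambda^2k}t$ is a supermartingale started at $1$. By optional stopping, $\lambda X$ reaches $\zeta^2k/2$ by time $T$ with probability at most $(1+3kTe^{\zeta^2k/4})e^{-\zeta^2k/2}$. Sum over the two signs of $\lambda$.
\end{proof}

Now consider disjoint blocks, each of size at least $k$. The probability that one of them is not $\zeta$-accurate on $[0,T]$, or that $[0,T]$ contains at most $T$ rings, is at most
\begin{equation}\label{eq:union}
2n(1+3nT)e^{-\zeta^2k/4}+e^{-T}\,.
\end{equation}

\section{A lower bound for arbitrary schedules}\label{sec:adaptive}

In this section we show that no way of tuning $\eps$ during the run improves on the constant $1/2$.

\begin{theorem}\label{thm:adaptive}
For every $\delta\in(0,1/2)$ there are $c,C>0$ such that the following hold for $n\ge C$.
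\begin{enumerate}
\item[(i)] Let $1\le s\le\Delta\le n$ be integers with $\sqrt{s\Delta}\ge C\log n$. There is a connected simple graph on $n$ nodes, with maximum degree at most $\Delta$ and $\opt(\G)\le s$, on which every schedule satisfies
$$\P\big(N_\delta\le e^{c\sqrt{s\Delta}}\big)\le e^{-c\sqrt{s\Delta}}\,.$$
\item[(ii)] There is a connected weighted graph on $n$ nodes, with $\opt(\G)=1$, on which every schedule satisfies $\P(N_\delta\le e^{cn})\le e^{-cn}$.
\end{enumerate}
\end{theorem}

The graphs are thickened versions of the line networks of \cite{Morris}. Take disjoint sets $V_1,\dots,V_L$ of $k$ nodes each. Join every node of $V_a$ to every node of $V_b$, with unit weight, whenever $0<|a-b|\le R$. Further nodes will be attached only to $V_1,\dots,V_R$. The \emph{depth} of $V_a$ is $\min\{a,L+1-a\}$. A set of depth greater than $R$ is a block, and it is free exactly when the densities of its $2R$ neighboring sets sum to at least $R$.

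\begin{lemma}\label{lem:line}
Let $0<\zeta<1/4$, $r=\lceil\zeta^{-1}\log\zeta^{-1}\rceil$ and $T\ge1+\log\zeta^{-1}$. Suppose that all sets of depth greater than $R$ are $\zeta$-accurate on $[0,T]$. Then, at each time in $[0,T]$, at most $2R(r+2)+\lceil L/(R+1)\rceil$ of the sets $V_a$ have density below $1/2-6R\zeta$.
\end{lemma}
\begin{proof}
Let $\rho$ solve \eqref{eq:fluid} with $\chi\equiv1$. Since $\rho'\le1-2\rho$, it first reaches $1/2+2\zeta$ at a time $t_0\le\log\zeta^{-1}$.

We claim that the sets of depth greater than $(i+1)R$ are free up to time $\min\{i\zeta,t_0\}$. This holds for $i=0$. If it holds for $i$, these sets have $\hat x=\rho\ge1/2+2\zeta$ up to that time. As $|\hat x'|\le1$, their densities remain at least $1/2$ for a further time $\zeta$. This proves the claim for $i+1$.

Thus a set of depth greater than $(r+1)R$ has density at least $1/2$ on $[0,t_0]$, and $\hat x(t_0)=1/2+2\zeta$. By \eqref{eq:fluid}, $\hat x$ cannot increase while it is above $1/2$. So the density of such a set is at most $1/2+3\zeta$ on $[t_0,T]$.

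Call a set \emph{low} if its density is below $1/2-6R\zeta$. A set of depth greater than $(r+2)R$ can become low only after $t_0$, at a moment when it is free. At that moment each of its neighboring sets has density at least
$$R-(2R-1)(1/2+3\zeta)>1/2-6R\zeta\,,$$
so none of them is low. Hence, at all times, the low sets of depth greater than $(r+2)R$ have indices more than $R$ apart.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
It suffices to prove the bounds for $N_{3\delta}$ with $\delta<1/6$. Put $R=\lceil1/\delta\rceil$ and $\zeta=\delta/(6R)$, and let $c_0>0$ be small in terms of $\delta$.

(i) Take $k=\lfloor c_0\sqrt{s\Delta}\rfloor$ and add $s'=\min\{s,k\}$ \emph{roots}. Split $V_1\cup\dots\cup V_R$ into at most $2Rk/s'$ groups of at most $s'$ nodes. For each group add $Rk$ \emph{connectors}, each linked to the whole group and to all roots. There are at most $2R^2k^2/s'\le2R^2c_0\Delta$ connectors. Take $L$ as large as $n$ permits, and arrange the fewer than $k$ remaining nodes in a path hanging from one root. For small $c_0$, all degrees are at most $\Delta$ and $Lk\ge(1-\delta)n$.

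The roots form a sufficient control set. Indeed, they activate the path and the connectors. Then $V_1,V_2,\dots$ follow in order, since each of their nodes has at least $Rk$ earlier neighbors and at most $Rk$ later ones.

Since $L\ge(1-\delta)/c_0$, the count in Lemma~\ref{lem:line} is at most $2\delta L$ for small $c_0$. Under the hypothesis of that lemma we get
$$|Z(t)|\ge(1-\delta)(1-2\delta)(1/2-\delta)n\ge(1/2-3\delta)n\,,\qquad 0\le t\le T\,.$$
For $T=e^{c\sqrt{s\Delta}}$, with $c$ small and $C$ large, \eqref{eq:union} is at most $1/T$.

(ii) Take $k=\lfloor c_0n\rfloor$, one root, and no connectors. Link the root to each node of $V_1\cup\dots\cup V_R$ with weight $Rk$, and argue as above with $T=e^{cn}$.
\end{proof}

\section{A lower bound exponential in the maximum degree}\label{sec:main}

In every labeling of a complete bipartite graph with $k$ nodes on each side, some cut has at least $k^2/2$ links. By Lemma~\ref{lem:cut}, the previous construction is thus limited to $k=O(\sqrt\Delta)$ on simple graphs with optimum $1$. For constant $\eps$, which is the algorithm of \cite{CDF}, a different construction reaches the exponent $\Delta$.

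\begin{theorem}\label{thm:main}
For every $\delta\in(0,1/2)$ there are $c,C>0$ such that the following holds whenever $n\ge C$ and $C\log n\le\Delta\le n$. There is a connected bipartite simple graph on $n$ nodes, with maximum degree at most $\Delta$ and $\opt(\G)=1$, on which, for every constant $\eps\in[0,1]$,
$$\P\big(N_\delta\le e^{c\Delta}\big)\le\delta^{\,n/\Delta}+e^{-c\Delta}\,.$$
\end{theorem}

The idea is as follows. Most players lie in large blocks, each attached to a bounded number of hubs. All densities fall towards $1/2$ together, but each block stops being free at a slightly different moment. The blocks that stop early keep the hubs free a little longer, until the hub density is so low that few blocks are free. After that, any appreciable activity of the blocks pushes the neighborhoods of the hubs below one half, which locks the hubs.

We first define the graph, then analyze these two phases. As before, we bound $N_{3\delta}$ with $\delta<1/6$.

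\subsection{The network}

The graph depends on integers $D<M$, $k$ and $L$. Its nodes are the following.
\begin{itemize}
\item \emph{Hubs}, split into sets $P_1,\dots,P_{2L}$ of size $M$. The $j$-th \emph{layer} is $H_j=P_{2j-1}\cup P_{2j}$.
\item For $1\le j<L$, a family $\mc B_j$ of \emph{bulk blocks}. For each choice of $D$ hubs in $H_j$ and $D$ hubs in $H_{j+1}$, it contains one block of $k$ nodes, each linked to exactly these $2D$ hubs. A hub in either layer has
$$w=k\binom{2M-1}{D-1}\binom{2M}{D}$$
neighbors in these blocks, which have $2Mw/D$ nodes in total.
\item For $1\le l<2L$, a \emph{guard block} $Q_l$ of $w$ nodes, each linked to exactly $P_l\cup P_{l+1}$.
\item A root and, for each hub in $H_1$, $3w$ connectors linked to that hub and to the root.
\item A path hanging from the root, which brings the number of nodes to $n$.
\end{itemize}

The graph is connected and bipartite. The root is a sufficient control set. After the path and the connectors, use the order
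$$P_1,\ Q_1,\ P_2,\ Q_2,\ \mc B_1,\ P_3,\ Q_3,\ P_4,\ Q_4,\ \mc B_2,\ \dots$$
Each node of a bulk or guard block has exactly half of its neighbors before it. A hub in $H_1$ has at least $3w$ of its at most $6w$ neighbors before it. Every other hub has $2w$ of its at most $4w$ neighbors before it.

The constants are chosen in the following order, in terms of $\delta$ only. Put $A=1/\delta$ and $\kappa=\Psi(4A+24)/2$, so that $\kappa\le\delta$. Choose $K$ so that, for all $v\in[\delta/2,1/2]$,
\begin{equation}\label{eq:K}
vK\ge A+5\,,\qquad \beta(v):=\int_K^\infty\Psi(\sqrt8\,vz)\,dz\le\frac\kappa8\,.
\end{equation}
Next take $D$ large and put $\omega=D^{-1/2}$. Then take $\zeta>0$ small, then $M$ large, then $L_0$ large. We write $o(\omega)$ for a term that these choices make smaller in absolute value than any prescribed multiple of $\omega$, uniformly in $\eps$, $k$ and $L$.

Finally, let $k=\lfloor c_0\Delta\rfloor$ and take $L$ as large as $n$ permits. For $c_0$ small and $C$ large, all degrees are at most $\Delta$ and $L\ge L_0n/\Delta$. Since $M/D$ and $L_0$ are large, the bulk blocks contain at least $(1-\delta)n$ nodes.

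Let $T=e^{c\Delta}$, and let $\mc E$ be the event that all bulk and guard blocks are $\zeta$-accurate on $[0,T]$. For $c$ small and $C$ large, \eqref{eq:union} is at most $e^{-c\Delta}$.

\subsection{The initial phase}

Let $\tau_b(t)$ be the total time in $[0,t]$ during which the block $b$ is free. As $\eps$ is constant, \eqref{eq:fluid} gives $\hat x_b(t)=\rho(\tau_b(t))$, where
$$\rho(\tau)=\frac{\eps+e^{-(1+\eps)\tau}}{1+\eps}\,.$$
If $\eps>1-\delta$, then on $\mc E$ every bulk block keeps density at least $(1-\delta)/2-\zeta\ge1/2-\delta$, and the theorem follows. From now on, $\eps\le1-\delta$.

The function $\rho$ is decreasing, with $|\rho'|\le1$ and $0\le\rho''\le2$. It equals $1/2$ at a time $t_0\in[1/3,\log(2/\delta)]$, where its slope is $-v$ with $v=(1-\eps)/2\in[\delta/2,1/2]$. Hence
\begin{equation}\label{eq:taylor}
0\le\rho(\tau)-\tfrac12+v(\tau-t_0)\le(\tau-t_0)^2\,,\qquad\tau\ge0\,.
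\end{equation}
Put $\beta=\beta(v)$ and $t_1=t_0+K\omega$. We may assume that $T\ge t_1+1$.

A hub $h\in H_j$ with $1<j<L$ has four groups of $w$ neighbors: those in $\mc B_{j-1}$, those in $\mc B_j$, and two guard blocks. Let $\phi_h(t)$ be the average, over these $4w$ neighbors, of $\rho(\tau_b(t))-1/2$, where $b$ is the block of the neighbor. The function $\phi_h$ is non-increasing and $1$-Lipschitz. On $\mc E$, and for $t\le T$, two facts follow.
\begin{itemize}
\item If $\phi_h(t)\ge\zeta$, then $h$ is free throughout $[0,t]$.
\item If $\phi_h(t)<-\zeta$, then $h$ is never free in $[t,T]$. We then say that $h$ is \emph{locked} at time $t$.
\end{itemize}

Layers have bounded size, so some of them will behave atypically. To describe this, let the \emph{shadow process} use the same clocks and marks but treat every player as always free. Let $y_j$ be the density of $H_j$ in the actual process, and $\bar y_j=(y_j+y_{j+1})/2$. Define the stopping times
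\begin{align*}
\theta_j&=\inf\{t\ge t_1:y_j(t)\ge0.6\}\,,\\
\bar\theta_j&=\inf\{t\ge t_1:\bar y_j(t)\ge1/2-(A+4)\omega\}\,.
\end{align*}
A \emph{fault} is an event of one of the following types.
\begin{enumerate}
\item[(F1)] The shadow density of $P_l$ differs from $\rho(t)$ by more than $\zeta$ at some $t\le t_1$.
\item[(F2)] The clocks of $H_j$ ring at least $0.04|H_j|$ times in $(\theta_j,\theta_j+0.02]$.
\item[(F3)] The clocks of $H_j\cup H_{j+1}$ ring at least $2\omega|H_j\cup H_{j+1}|$ times in $(\bar\theta_j,\bar\theta_j+\omega]$.
\end{enumerate}
An infinite stopping time gives no fault. A layer is \emph{bad} if it is $H_1$ or $H_L$, or if it meets the set of hubs named in a fault that occurs. The distance between $H_i$ and $H_j$ is $|i-j|$.

A layer is \emph{regular up to} $t\le t_1$ if it is not bad and all its hubs are free throughout $[0,t]$. Its hubs then agree with their shadows, so both of its halves have density within $\zeta$ of $\rho$ on $[0,t]$.

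\begin{lemma}\label{lem:times}
Suppose that $H_{j-1},H_j,H_{j+1}$ are regular up to $t\le t_1$. Let $h\in H_j$, and let $Q$ be a guard block linked to $h$. Fix one of the families $\mc B_{j-1},\mc B_j$, and let $\langle\cdot\rangle$ be the average over its blocks $b$ linked to $h$. Then
\begin{equation}\label{eq:times}
\langle\tau_b(t)\rangle\le t_0-\beta\omega+o(\omega)\,,\qquad \tau_Q(t)\le t_0+o(\omega)\,.
\end{equation}
If $t=t_1$, both hold with equality, and $\langle(\tau_b(t_1)-t_0)^2\rangle=o(\omega)$.
\end{lemma}
\begin{proof}
At a time $u\le t$, the guard $Q$ is free if $\rho(u)\ge1/2+\zeta$ and is not free if $\rho(u)<1/2-\zeta$. By \eqref{eq:taylor}, $\tau_Q(t)$ is within $2\zeta/v=o(\omega)$ of $\min\{t,t_0\}$.

Now choose $b$ uniformly among the blocks being averaged. Its $2D-1$ hubs other than $h$ are sampled without replacement from two layers whose densities are within $\zeta$ of $\rho(u)$. Let $Y_u$ be binomial with parameters $2D-1$ and $\rho(u)$. The number of these hubs in $Z(u)$ is within total variation distance $O(D\zeta+D^2/M)=o(\omega)$ of $Y_u$. Therefore
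\begin{equation}\label{eq:sandwich}
\P(Y_u\ge D)-o(\omega)\le\langle\chi_b(u)\rangle\le\P(Y_u\ge D-1)+o(\omega)\,.
\end{equation}

Let $F(u)$ be either probability in \eqref{eq:sandwich}, and write $u=t_0+z\omega$. By \eqref{eq:taylor} and the Berry--Esseen theorem, $F(u)-\Psi(\sqrt8\,vz)\to0$ as $D\to\infty$, uniformly in $\eps$ and for bounded $z$. For $z<0$ we have $\rho(u)\ge1/2+v|z|\omega$, so Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
1-F(u)\le e^{-2v^2z^2}\,.
\end{equation}
Using the symmetry $\Psi(-a)=1-\Psi(a)$, we obtain
$$\frac1\omega\Big(\int_0^{t_1}F(u)\,du-t_0\Big)=\int_{-\infty}^K\big(\Psi(\sqrt8\,vz)-\mathbf 1_{z<0}\big)\,dz+o(1)=-\beta+o(1)\,.$$
Integrating \eqref{eq:sandwich} over $[0,t]$ proves the claims on $\langle\tau_b(t)\rangle$.

Finally, let $t=t_1$, and let $a_b\le t_0$ be the time that $b$ spends not free before $t_0-\omega^{2/3}$. By \eqref{eq:sandwich} and \eqref{eq:hoeffding}, $\langle a_b\rangle=o(\omega)$. Since $-a_b-\omega^{2/3}\le\tau_b(t_1)-t_0\le K\omega\le\omega^{2/3}$, the mean square is at most $2t_0\langle a_b\rangle+2\omega^{4/3}=o(\omega)$.
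\end{proof}

\begin{lemma}\label{lem:regular}
There is an integer $r$, depending only on $\delta$ and $D$, such that on $\mc E$ every layer at distance greater than $r$ from all bad layers is regular up to $t_1$.
\end{lemma}
\begin{proof}
Let $\mu>0$ be the minimum of $v\beta(v)\omega/8$ over $v\in[\delta/2,1/2]$. We may assume $\zeta\le\mu$. Suppose that $H_{j-1},H_j,H_{j+1}$ are regular up to $t$. By \eqref{eq:times} and the first inequality in \eqref{eq:taylor}, every $h\in H_j$ has
$$\phi_h(t)\ge v\beta\omega/2-o(\omega)\ge2\mu\,.$$
Thus $\phi_h(t+\mu)\ge\zeta$, and $H_j$ is regular up to $\min\{t+\mu,t_1\}$.

Every layer that is not bad is regular up to $0$. By induction, a layer at distance greater than $i$ from all bad layers is regular up to $\min\{i\mu,t_1\}$. Take $r=\lceil(\log(2/\delta)+K\omega)/\mu\rceil$.
\end{proof}

\subsection{The trap}

Call an index $j$ \emph{good} if $H_j$ is at distance greater than $r+2$ from all bad layers. The next lemma controls the whole interval $[0,T]$, although faults concern only a few short windows.

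\begin{lemma}\label{lem:trap}
On $\mc E$, if $j$ is good, all but a fraction $2\delta$ of the blocks in $\mc B_j$ have density at least $1/2-\delta$ throughout $[0,T]$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:regular}, the layers $H_{j-1},\dots,H_{j+2}$ are regular up to $t_1$. So Lemma~\ref{lem:times} applies at time $t_1$ to every hub of $H_j\cup H_{j+1}$. Moreover, by \eqref{eq:K} and \eqref{eq:taylor},
\begin{equation}\label{eq:start}
\max\{y_j(t_1),y_{j+1}(t_1)\}\le\rho(t_1)+\zeta<1/2-(A+4)\omega\,.
\end{equation}
For $b\in\mc B_j$ and $t\ge t_1$, we measure the further activity of $b$ by
$$g_b(t)=\min\{1,(\tau_b(t)-\tau_b(t_1))/\omega\}\,.$$
Let $\sigma$ be the first time, possibly infinite, at which the average of $g_b$ over $\mc B_j$ equals $\kappa$.

\smallskip
\emph{Step 1: activity locks a hub.} Let $h\in H_j\cup H_{j+1}$ and $t\ge t_1$. By Lemma~\ref{lem:times}, \eqref{eq:taylor} and monotonicity, the average of $\rho(\tau_b(t))-1/2$ is at most $v\beta\omega+o(\omega)$ on each bulk group of $h$, and at most $o(\omega)$ on each of its guards.

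Suppose that $g_b(t)$ has average at least $\kappa/2$ over the blocks of $\mc B_j$ linked to $h$. Applying \eqref{eq:taylor} at $\tau_b(t_1)+\omega g_b(t)\le\tau_b(t)$ improves the bound for that group to $v(\beta-\kappa/2)\omega+o(\omega)$. Since $\beta\le\kappa/8$,
$$\phi_h(t)\le\frac{v\omega}4\Big(2\beta-\frac\kappa2\Big)+o(\omega)\le-\frac{v\kappa\omega}{16}+o(\omega)<-\zeta\,.$$
So $h$ is locked at time $t$.

\smallskip
\emph{Step 2: $y_i\le2/3$ on $[t_1,T]$ for $i\in\{j,j+1\}$.} This holds before $\theta_i$. By \eqref{eq:start}, $\theta_i>t_1$, so $y_i(\theta_i)\le0.6+1/(2M)$ if $\theta_i$ is finite. As (F2) does not occur, $y_i$ stays in $(1/2,2/3)$ on $[\theta_i,\theta_i+0.02]$. The guard $Q_{2i-1}$, whose neighborhood is $H_i$, is free throughout this window. At the end of the window its free time exceeds $t_0+0.01$, by Lemma~\ref{lem:times}. The bounds of Step 1 on the other three groups then give
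$$\phi_h(\theta_i+0.02)\le\tfrac14\big(\rho(t_0+0.01)-\tfrac12\big)+O(\omega)<-\zeta\,,\qquad h\in H_i\,.$$
Here we used that $\rho(t_0+0.01)-1/2$ is bounded above by a negative constant depending only on $\delta$. So $y_i$ does not change between the end of the window and $T$.

\smallskip
\emph{Step 3: $\bar y_j\le1/2-(A+1)\omega$ on $[t_1,\min\{\sigma,T\}]$.} This holds before $\bar\theta_j$. By \eqref{eq:start} and the absence of (F3), on $[\bar\theta_j,\bar\theta_j+\omega]$ we have
$$1/2-(A+6)\omega\le\bar y_j\le1/2-(A+1)\omega\,.$$
It remains to show that $\sigma\le\bar\theta_j+\omega$ when $\bar\theta_j+\omega\le T$.

By Step 2, both $y_j$ and $y_{j+1}$ lie in $[1/4,2/3]$ during this window. At any time $t$ in it, count the hubs in $Z(t)$ linked to a uniform block of $\mc B_j$. Up to total variation $O(D^2/M)$, this count is a sum of $2D$ independent Bernoulli variables, with mean at least $D-2(A+6)\sqrt D$ and variance at least $D/4$. By the Berry--Esseen theorem, the fraction of free blocks is at least $\Psi(4A+24)-o(1)\ge\kappa$. The window has length $\omega$, so the average of $g_b$ is at least $\kappa$ at its end.

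\smallskip
\emph{Step 4: if $\sigma\le T$, at most a fraction $\delta$ of $\mc B_j$ is ever free in $[\sigma,T]$.} Fix one of the layers $H_j,H_{j+1}$. Let $U$ be the set of its hubs not locked at time $\sigma$, and let $\alpha=|U|/(2M)$. For $b$ uniform in $\mc B_j$, let $Y$ be the number of its hubs in $U$. Then $Y$ has mean $D\alpha$ and variance at most $D\alpha$.

By Step 1, $g_b(\sigma)$ has conditional mean below $\kappa/2$ given that $b$ is linked to any one hub of $U$. Its overall mean is $\kappa$ and its variance is at most $1/4$. Hence, by the Cauchy--Schwarz inequality,
$$\tfrac12\kappa D\alpha\le-\operatorname{Cov}(g_b(\sigma),Y)\le\tfrac12\sqrt{D\alpha}\,.$$
This gives $\alpha\le1/(\kappa^2D)\le\omega$.

Together with Step 3, this shows that the hubs that belong to $Z(t)$ for some $t\in[\sigma,T]$ form a fraction at most $1/2-A\omega$ of $H_j\cup H_{j+1}$. A block that is ever free in $[\sigma,T]$ is linked to at least $D$ of them. For a uniform block, the number of such links has mean at most $D-2A\sqrt D$ and variance at most $D/2$. Chebyshev's inequality bounds the fraction of these blocks by $1/(8A^2)\le\delta$.

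\smallskip
To conclude, at most a fraction $\kappa\le\delta$ of the blocks have $g_b(\min\{\sigma,T\})=1$. Every block that is neither one of these nor one of those counted in Step 4 has $\tau_b(T)\le t_1+\omega$. Its density on $[0,T]$ is at least
$$\rho(t_1+\omega)-\zeta\ge1/2-(K+1)\omega-\zeta\ge1/2-\delta\,.$$
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to show that faults are rare. Split them into four classes: type (F1), type (F2), type (F3) with $j$ even, and type (F3) with $j$ odd. Each class has at most $2L$ members, which concern disjoint sets of hubs. We claim that any $m$ given faults of one class occur together with probability at most $p^m$, where $p\to0$ as $M\to\infty$.

The shadows of different players are independent, and every set is a block for the shadow process. So for (F1) the claim follows from Lemma~\ref{lem:block}, applied with size $M$ and horizon $t_1$.

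For the other types, let $\nu$ be the number of clocks times the length of the window, so that $\nu=0.04M$ or $\nu=4M\omega$. Let $J(t)$ count the rings up to time $t$ that fall in the $m$ windows, each on its own set of clocks. These sets are disjoint, and the windows open at stopping times. So $J$ has unit jumps and a compensator $\Lambda\le m\nu$. The process $2^{J}e^{-\Lambda}$ is a nonnegative local martingale, whence $\E\,2^{J(\infty)}\le e^{m\nu}$. If all $m$ faults occur then $J(\infty)\ge2m\nu$, which has probability at most $(e/4)^{m\nu}$. This proves the claim.

Put $\gamma=\delta/(20(2r+5))$, which does not depend on $M$. For large $M$, the probability that some class has at least $\gamma L$ faults is at most
$$4\cdot4^Lp^{\gamma L}\le\delta^L\le\delta^{\,n/\Delta}\,.$$
Outside this event there are at most $8\gamma L+2$ bad layers. For large $L_0$, at most $(8\gamma L+2)(2r+5)\le\delta(L-1)$ indices are then not good. On $\mc E$, Lemma~\ref{lem:trap} now gives
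$$|Z(t)|\ge(1-\delta)^2(1-2\delta)(1/2-\delta)n\ge(1/2-3\delta)n\,,\qquad0\le t\le T\,.$$
Adding the probability \eqref{eq:union} completes the proof.
\end{proof}

\begin{remark}
In this graph the root has the largest degree. The degree heuristic, which the chain outperforms in the simulations of \cite{CDF}, is therefore exact here.
\end{remark}

\section{An upper bound on the running time}\label{sec:upper}

We now show that the exponent of Theorem~\ref{thm:main} is nearly optimal for every $\Delta$ in its range.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, on every simple graph with maximum degree $\Delta$ and $\opt(\G)=s$, the chain with $\eps=1/n$ satisfies
$$\E N^*\le\exp(Cs\Delta\log^2n)\,.$$
\end{theorem}

Small cuts are known to speed up Glauber and logit dynamics \cite{BKMP,MS}, where every player can always change action. Here only free players can, so we must first build admissible paths. We combine the uncomputation method of \cite{Bennett} with a recursion on separators, as used for pebbling in \cite{LT}.

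Label the players as in Lemma~\ref{lem:cut}, and put $\Gamma=2s\Delta+1$. A \emph{walk} is a sequence of sets, each obtained from the previous one by adding or removing a free player. The reverse of a walk is a walk. Adding a fixed player to all sets of a walk, and deleting repetitions, also gives a walk.

\begin{lemma}\label{lem:pebble}
Let $S\in\mc Z$ and $i\notin S$. There is a walk from $S$ to $S\cup\{i\}$ all of whose sets have the form $S\cup X$ with $|X|\le1+\Gamma\lceil\log_2n\rceil$.
\end{lemma}
\begin{proof}
Say that $i$ is \emph{reachable from $S$ within $I$} if it ends a sequence of distinct players of $I\setminus S$, each free at the union of $S$ with her predecessors. We prove the following statement for arbitrary $S$, by induction on $d$. If $i$ is reachable from $S$ within an interval $I$ of at most $2^d$ labels, then there is a walk as required with $|X|\le1+\Gamma d$. The lemma is the case $I=\V$. For $d=0$, the player $i$ is free at $S$ and one move suffices.

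For $d\ge1$, split $I$ into two intervals of at most $2^{d-1}$ labels. In the sequence ending at $i$, let $i_1,\dots,i_q=i$ be the terms that equal $i$ or have a neighbor in the other half of $I$. By Lemma~\ref{lem:cut}, $q\le\Gamma$. Put $S_l=S\cup\{i_1,\dots,i_l\}$.

The player $i_l$ is reachable from $S_{l-1}$ within her own half. To see this, keep the terms up to $i_l$ that lie in that half and outside $S_{l-1}$. Every earlier term that is a neighbor of one of them is either kept or in $S_{l-1}$, so each kept term is still free at her turn.

By induction we get walks from $S_{l-1}$ to $S_l$, and together they lead from $S$ to $S_q$. Now take the part from $S$ to $S_{q-1}$, add $i$ to all its sets, and reverse it. This leads from $S_q$ to $S\cup\{i\}$. Every set visited contains $S$ and has at most $q+1+\Gamma(d-1)\le1+\Gamma d$ further players.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
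We use the method of canonical paths \cite[Chapter 13]{LP}. Fix an optimal set $S^*$. From $S\in\mc Z$, add the players of $S^*\setminus S$ one at a time, and then remove those of $S\setminus S^*$ in decreasing order of label. All these sets are sufficient, so Lemma~\ref{lem:pebble} realizes each change by a walk or its reverse. Erase loops to obtain a walk $\gamma_S$ from $S$ to $S^*$.

Every set on $\gamma_S$ is a disjoint union $(S\cap[j])\cup X$ with $0\le j\le n$ and
$$|X|\le B:=s+1+\Gamma\lceil\log_2n\rceil\,.$$
There are at most $\ell=(n+1)^{B+1}$ pairs $(j,X)$, so $\gamma_S$ has length at most $\ell$. Put $\pi(S)=\eps^{|S|}$. A set $Y$ on $\gamma_S$ and its pair $(j,X)$ determine $S\cap[j]$. Therefore
\begin{equation}\label{eq:congestion}
\sum_{S:\,Y\in\gamma_S}\pi(S)\le\ell\,\eps^{|Y|-B}(1+\eps)^n\le e\,\ell\,n^B\pi(Y)\,.
\end{equation}

The Dirichlet form of the chain is
$$\mc D(f)=\frac1n\sum_{Y\in\mc Z}\ \sum_{i\in Y\text{ free at }Y}\pi(Y)\big(f(Y)-f(Y\setminus\{i\})\big)^2\,.$$
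Let $f(S^*)=0$. Apply the Cauchy--Schwarz inequality along each $\gamma_S$, and then \eqref{eq:congestion} at the larger set of each move. This gives
$$\lambda\sum_{S\in\mc Z}\pi(S)f(S)^2\le\mc D(f)\,,\qquad\lambda^{-1}=e\,\ell^2n^{B+1}\,.$$

The transition matrix restricted to $\mc Z\setminus\{S^*\}$ has nonnegative entries and is self-adjoint for $\pi$. Its norm is thus its largest eigenvalue, which is at most $1-\lambda$. Since $\pi(\mc Z)\le e$ and $\pi(\V)=n^{-n}$,
$$\P(N^*>m)\le\sqrt{\pi(\mc Z)/\pi(\V)}\,(1-\lambda)^m\le\sqrt{e\,n^n}\,e^{-\lambda m}\,.$$
Hence $\E N^*=O(\lambda^{-1}n\log n)=\exp(O(s\Delta\log^2n))$.
\end{proof}

Theorem~\ref{thm:main} with $\delta=1/4$, Theorem~\ref{thm:upper} and Proposition~\ref{prop:easy}(ii) combine as follows.

\begin{corollary}
There are absolute constants $c,C>0$ such that, for $n\ge C$ and $C\log n\le\Delta\le n$,
$$c\Delta\ \le\ \log\Big(\max_{\G}\ \inf_{0\le\eps\le1}\E N^*\Big)\ \le\ C\min\{\Delta\log^2n,\,n\}\,.$$
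The maximum is over simple graphs on $n$ nodes with maximum degree at most $\Delta$ and $\opt(\G)=1$, and the infimum is over constant $\eps$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem of \cite{CDF} cannot be turned into a useful worst-case guarantee on running time. For every constant $\eps$, the chain may need exponentially many steps to get below $(1/2-\delta)n$ on a simple graph that one player controls. For games with optimum $1$, the worst-case time is governed by the maximum degree, once that degree exceeds a multiple of $\log n$. In the other direction, the chain with $\eps=1/n$ takes quasi-polynomial expected time whenever the degree and the optimum are both polylogarithmic.

Two gaps remain on simple graphs. The first is the factor $\log^2n$ in the corollary. The second concerns modifications of the algorithm. Theorem~\ref{thm:main} does not cover time-varying $\eps$. When $\Delta$ is linear in $n$, its exceptional probability is a small constant, so it does not exclude gains from restarts either. Theorem~\ref{thm:adaptive} covers both, restarts by a union bound, but with optimum $1$ its exponent is only $\sqrt\Delta$. We do not know whether a well-chosen schedule can always do substantially better than $e^{c\Delta}$.

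\end{document}
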